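# Volume Bounds for Sparse Approximations of Octagons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly closed difference bound matrices represent many octagons sparsely and exactly, but not all of them. We study how much sparsity can be gained by accepting a larger set, measuring the loss of precision by the logarithm of the ratio of volumes. There are $n$ real variables and no auxiliary variables. We prove that, for $s\ge Cn$, every bounded octagon with non-empty interior has a subset of at most $s$ constraints that loses only $O\big(\frac{n^2}{s}\log^4\frac sn\big)$. This is optimal up to the logarithmic factor and an additive constant: on some join of $n$ boxes, any $s$ linear inequalities lose at least $\frac{n^2}{66s}-\log 2$. Weakly closed matrices cannot reach this trade-off: on a chain of $n+1$ constraints, those with $s$ entries lose at least $n\log\frac{n^2}{s}-O(n)$.

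## 1 Introduction

An element of the Octagon abstract domain [15] bounds the sums and differences of $n$ variables. It is stored as a difference bound matrix, whose quadratic size is the main obstacle to the analysis of large programs. Variable packing avoids this cost by discarding relations. Sparse implementations [18, 12, 8] try to avoid it while discarding nothing.

In particular, Jourdan [12] observes that relations implied by interval bounds need not be stored. His algorithms keep matrices *weakly closed*, and they are as precise as the dense ones. However, both `assume` and the join can fill a weakly closed matrix. As a further improvement, he suggests sparsifying the matrices after each operation, while keeping them weakly closed.

In this paper, we ask how far sparsification can go. The reduction of Bagnara et al. [1] removes all redundant constraints, but an octagon may have quadratically many facets. To go further, we must accept a larger set. Following Sotin [19], we measure precision by volume: the *loss* of an over-approximation is the logarithm of the ratio of volumes. Zheng and Yao [20] count spurious states in a similar way, and find experimentally that many octagonal constraints contribute little.

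In convex geometry, selecting few constraints with a small loss is the quantitative Helly problem of Bárány, Katchalski and Pach [2]. After work by Naszódi [16] and Brazitikos [3], Friedland [7] showed that $O(n)$ convex constraints can be selected with loss $\frac n2\log n+O(n)$, and that this is optimal in general. For partial orders, which define special octagons, the chain decompositions of Cardinal et al. [4] keep $O(n)$ constraints. They lose at most $\varepsilon\log L+O_\varepsilon(n)$, where $L$ is the number of linear extensions. Neither bound makes the loss per variable tend to zero.

We prove three results. They concern real variables, bounded octagons with non-empty interior, and representations without auxiliary variables.

- **Weak closedness is costly.** On the chain $0\le x_1\le\dots\le x_n\le1$, every weakly closed matrix with $s\ge n$ entries loses at least $n\log(n^2/s)-O(n)$. Packing matches this up to $O(n)$. On another family with $2n$ constraints, fewer than $n(n-1)$ entries give an arbitrarily large loss (Theorems 3.1 and 3.3).
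- **The join forces a loss.** For each $s\ge n$, there is a join of $n$ boxes on which any $s$ linear inequalities, octagonal or not, lose at least $n^2/(66s)-\log2$ (Theorem 3.4).
- **Without closedness, this is nearly the worst case.** For $s\ge Cn$, every octagon has a subset of at most $s$ constraints with loss $O((n^2/s)\log^4(s/n))$ (Theorem 4.5).

Thus $O(n\varepsilon^{-1}\log^4\varepsilon^{-1})$ constraints always suffice for a loss of $\varepsilon\le1/2$ per variable, and $\Omega(n/\varepsilon)$ can be necessary when $n$ is large. The upper bound does not depend on the constants of the octagon. It is an existence result, and we claim no running time.

The main ingredient is an inequality valid for every convex body. If each constraint of an octagon removes at most a fraction $1/(4d^2)$ of the body, then together they leave at least a fraction $\exp(-O(n\log^2d/d))$ of it (Theorem 4.3).

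The definitions are in §2. We prove the lower bounds in §3 and the upper bound in §4, and discuss what remains open in §5.

## 2 Definitions

We use the notation of [12]. There are $n\ge2$ variables $x_1,\dots,x_n$, and $\mathbb V_\pm$ is the set of the $2n$ *signed variables* $x_i$ and $\overline{x_i}$. An environment $\rho\in\mathbb R^n$ extends to them by $\rho(\overline u)=-\rho(u)$. A *difference bound matrix*, or *DBM*, is a matrix $B$ indexed by $\mathbb V_\pm$ with entries in $\mathbb R\cup\{+\infty\}$. All our DBMs have a null diagonal. The octagon represented by $B$ is
$$\gamma(B)=\{\rho\in\mathbb R^n\mid\forall u,v\in\mathbb V_\pm,\ \rho(u)-\rho(v)\le B_{uv}\}.$$
Logarithms are natural. The constants $C,C_1,\dots$, and those hidden in $O(\cdot)$, are absolute.

### 2.1 Weak Closedness

A DBM $M$ is *strongly closed* when $\gamma(M)\ne\emptyset$ and each $M_{uv}$ is the supremum of $\rho(u)-\rho(v)$ over $\gamma(M)$. This is equivalent to the usual definition [15, Theorems 4.3.2 and 4.3.3]. Such a DBM satisfies $M_{uw}\le M_{uv}+M_{vw}$ and $M_{uv}=M_{\overline v\,\overline u}$.

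**Definition 2.1 (Weakly closed DBM [12]).** The *strengthening* of $B$ is given by
$$\mathcal S(B)_{uv}=\min\Big\{B_{uv}\,;\ \frac{B_{u\overline u}+B_{\overline vv}}2\Big\}.$$
We say that $B$ is *weakly closed* when $\mathcal S(B)$ is strongly closed.

Note that $\gamma(\mathcal S(B))=\gamma(B)$.

### 2.2 Size and Loss

**Definition 2.2 (Size).** The *size* $|B|$ of a DBM is its number of finite off-diagonal entries. A *sub-DBM* of $B$ is obtained by replacing some of these entries with $+\infty$.

A *convex body* is a compact convex set with non-empty interior.

**Definition 2.3 (Loss).** For a convex body $P$ and a convex set $Q\supseteq P$, we define
$$\operatorname{loss}(P,Q)=\log\frac{\operatorname{vol}Q}{\operatorname{vol}P}\in[0,+\infty].$$

**Example 2.4.** Let $P_{chain}=\{0\le x_1\le\dots\le x_n\le1\}$. It is represented by a DBM of size $n+1$, and its volume is $1/n!$. The interval domain approximates it by $[0,1]^n$, with loss $\log n!$.

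We use three classical facts about volumes.

- **(F1)** [17] The volumes of the parallel hyperplane sections of a convex set, when finite, form a log-concave function. If $\rho$ is uniform in a convex body and the $D_k$ are finitely many affine forms, then $c\mapsto\Pr[\forall k,\ D_k(\rho)\le c_k]$ is log-concave.
- **(F2)** [14, Lemma 5.5] A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.
- **(F3)** [10] If $E_1,\dots,E_s\subseteq[0,1]^n$ are closed under increasing coordinates, then $\operatorname{vol}\bigcap_kE_k\ge\prod_k\operatorname{vol}E_k$.

### 2.3 Interrogations

We write $H$ for Shannon entropy. The entropy of a bit of mean $y$ is $H_2(y)\le y\log(e/y)$. If $W$ is an integer random variable with $\mathbb E|W|\le a$, then
$$H(W)\le\log(1+a)+a\log(1+1/a)+\min\{a;1\}\log2.\tag{1}$$
Indeed, the geometric law maximizes the entropy of $|W|$, and the last term pays for the sign.

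**Definition 2.5 (Interrogation).** A *question* about a random vector is a function of it with countably many values. An *interrogation* asks questions one after the other, each chosen from the previous answers, and stops almost surely. Its *state* is the list of the answers received so far. The *cost* of a question is its entropy under the law conditioned on the current state.

We ignore states of probability zero. By the chain rule, the entropy of the final state is the expected total cost.

## 3 Lower Bounds

We consider in turn the two operations of [12] that create relational entries.

### 3.1 Assuming Constraints

The octagon $P_{chain}$ is obtained by $n+1$ calls to `assume`. The following theorem applies to all its weakly closed over-approximations, including those that weaken constraints instead of dropping them.

**Theorem 3.1.** *Let $B$ be a weakly closed DBM with $P_{chain}\subseteq\gamma(B)$. Then*
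$$\operatorname{loss}(P_{chain},\gamma(B))\ge n\log\frac{n^2}{e\,(n+|B|)}.$$

*Proof.* For $i<j$, let $m_{ij}=\mathcal S(B)_{x_ix_j}$. These numbers are non-negative and satisfy the triangle inequality. Every octagonal form other than $x_i-x_j$ with $i<j$ has the same maximum on $P_{chain}$ as on $[0,1]^n$. Hence $\gamma(B)$ contains
$$Q=\{x\in[0,1]^n\mid\forall i<j,\ x_i-x_j\le m_{ij}\}.$$

Let $G$ be the graph of the pairs $i<j$ with $m_{ij}<1$. We have $B_{x_i\overline{x_i}}\ge2$ and $B_{\overline{x_j}x_j}\ge0$, so such a bound cannot come from strengthening. Each edge of $G$ therefore gives two finite entries, $B_{x_ix_j}$ and $B_{\overline{x_j}\,\overline{x_i}}$. Thus the degrees $d_j$ of $G$ have sum at most $|B|$.

Given $t\in\prod_j[0,\frac1{1+d_j}]$, we define successively
$$x_j=t_j+\max\Big\{0\,;\ \max_{i<j}(x_i-m_{ij})\Big\}.$$
The map $t\mapsto x$ shifts each coordinate by a function of the previous ones, so it preserves volume. Clearly $x_j\ge0$ and $x_i-x_j\le m_{ij}$. To get $x\in Q$, it remains to prove $x_j\le1$.

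Unfolding the definition gives indices $i_1<\dots<i_k=j$ such that
$$x_j=(t_{i_1}+\dots+t_{i_k})-(m_{i_1i_2}+\dots+m_{i_{k-1}i_k}).$$
We cut this sequence into blocks from left to right, extending each block as long as the sum of the $m$'s inside it stays below $1$. By the triangle inequality, each block is a clique of $G$, so its $t$'s have sum at most $1$. For each block but the last, the $m$'s inside it and the one leaving it have sum at least $1$. Hence $x_j\le1$.

It follows that $\operatorname{vol}Q\ge\prod_j(1+d_j)^{-1}\ge(1+|B|/n)^{-n}$. We conclude with $n!\ge(n/e)^n$. ∎

**Example 3.2.** Suppose that $d$ divides $n$. We cut the chain into packs of $d$ consecutive variables, and keep the interval bounds and the order relations inside each pack. This gives a weakly closed DBM of size $n(d+1)$, with loss $\log(n!/d!^{\,n/d})\le n\log(n/d)$. For this size, Theorem 3.1 gives $n\log(n/d)-O(n)$. The theorem is therefore tight up to $O(n)$.

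When the constants are unrestricted, no bound in terms of $n$ holds below quadratic size.

**Theorem 3.3.** *For $\delta>0$, let $P_{star}$ be defined by $0\le x_1\le1$ and $0\le x_k-x_1\le\delta$ for $k\ge2$. Let $B$ be a weakly closed DBM with $P_{star}\subseteq\gamma(B)$ and $|B|<n(n-1)$. Then*
$$\operatorname{loss}(P_{star},\gamma(B))\ge\log\frac1{2n\delta}.$$

*Proof.* Some entry $B_{x_ix_j}$ with $i\ne j$ is infinite. As before, this implies $\mathcal S(B)_{x_ix_j}\ge1$. By strong closedness, the polyhedron $\gamma(B)$ has a point with $x_i-x_j\ge1$. At this point, $|x_k-x_1|\ge1/2$ for some $k\ge2$.

In the coordinates $y_1=x_1$ and $y_l=(x_l-x_1)/\delta$ for $l\ge2$, the octagon $P_{star}$ is the unit cube. The pyramid joining our point to the facet $y_k=0$ lies in $\gamma(B)$, and has volume at least $1/(2n\delta)$. ∎

### 3.2 Join

The two previous octagons have few constraints, so their loss is due to weak closedness alone. The join, in contrast, creates relations that no short list of inequalities approximates well.

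Let $0<\delta<1$. Consider the $n$ boxes in which one variable ranges over $[0,1]$ and all the others over $[\delta,1]$. Their join in the Octagon domain is
$$P_{join}=\{x\in[0,1]^n\mid\forall i\ne j,\ x_i+x_j\ge\delta\}.$$

**Theorem 3.4.** *Let $s\ge n$ and $\delta=n/(16s)$. Let $Q\supseteq P_{join}$ be defined by at most $s$ linear inequalities over $x_1,\dots,x_n$. Then*
$$\operatorname{loss}(P_{join},Q)\ge\frac{n^2}{66\,s}-\log2.$$

*Proof.* A point of $P_{join}$ has at most one coordinate below $\delta/2$. Hence
$$\operatorname{vol}P_{join}=(1-\delta/2)^n+n\int_0^{\delta/2}(1-\delta+t)^{n-1}\,dt\le2e^{-n\delta/2}.$$

Let $\sum_ia_ix_i\ge b$ be an inequality of $Q$. We substitute $1$ for each $x_i$ with $a_i<0$. The new inequality is valid on $P_{join}$, which is closed under raising coordinates to $1$. On the cube, it implies the old one. We may thus assume that all the coefficients are non-negative.

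We claim that such an inequality removes a volume at most $4\delta^2$ from the cube. By symmetry, suppose $a_1\ge\dots\ge a_n$, and let $w=a_2+\dots+a_n$. The point $(0,\delta,\dots,\delta)$ shows that $b\le\delta w$. If $w=0$, nothing is removed. Otherwise, the odd indices and the even indices each have total weight at least $w/2$. At a violating point, the weighted mean of the coordinates is thus below $2\delta$ in both groups.

For a uniform point of the cube, these two means are independent. Each has a log-concave density symmetric about $1/2$, so its distribution function is convex on $[0,1/2]$. Each is therefore below $2\delta$ with probability at most $2\delta$, which proves the claim.

By (F3), $\operatorname{vol}Q\ge(1-4\delta^2)^s$. Since $4\delta^2\le1/64$, the loss is at least
$$\frac{n\delta}2-\frac{64}{63}\cdot4\delta^2s-\log2=\Big(\frac1{32}-\frac1{63}\Big)\frac{n^2}s-\log2\ \ge\ \frac{n^2}{66\,s}-\log 2.\qquad∎$$

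## 4 Sparsifying Difference Bound Matrices

We now show that Theorem 3.4 is nearly tight. We first describe a random point, with little entropy, well enough to bound all its differences (§4.1 and §4.2). Convexity turns this description into a volume bound (§4.3), which we use to select the constraints (§4.4).

In §4.1 and §4.2, $(X_u)_{u\in V}$ is a family of $N$ bounded random variables with an arbitrary joint law. We write
$$D_{uv}=X_u-X_v,\qquad\sigma_{uv}=(\mathbb E\,D_{uv}^2)^{1/2}.$$
We assume $\sigma_{uv}>0$ for $u\ne v$, so that $\sigma$ is a metric on $V$.

### 4.1 Sketching Differences

The first lemma estimates all the differences within a set of variables, each at its own scale. Rounding along a hierarchy of nets is a known technique in metric compression [11].

**Lemma 4.1.** *Let $S\subseteq V$ and $0<\eta\le1/2$. There is a question of entropy $O(|S|\log^2(1/\eta))$ whose answer determines each $D_{ab}$, for $a,b\in S$, with error at most $\eta\sigma_{ab}$.*

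*Proof.* We build sets $S_k$ for $k\in\mathbb Z$. When $2^k$ is below all the distances, $S_k=S$. In general, $S_{k+1}$ is a maximal subset of $S_k$ with pairwise distances greater than $2^{k+1}$. Let $t=\lceil\log_2(6/\eta+4)\rceil$, and let $G_k$ be the graph on $S_k$ joining the points at distance at most $2^{k+t}$.

For each $k$ and each edge $ab$ of a spanning forest of $G_k$, we ask for
$$\lfloor X_a/2^k\rfloor-\lfloor X_b/2^k\rfloor.$$
This integer has expected absolute value at most $2^t+1$, hence entropy $O(t)$ by (1).

We now count these integers. A non-isolated vertex of $G_k$ that belongs to $S_{k+t+1}$ has a neighbor outside $S_{k+t+1}$, and two such vertices have no common neighbor. So $G_k$ has at most $2|S_k\setminus S_{k+t+1}|$ non-isolated vertices. Summing over $k$, we ask for at most $2(t+1)|S|$ integers. This proves the entropy bound.

The integers telescope along the forest. They therefore determine $D_{ab}$ with error at most $2^k$ for *every* edge $ab$ of $G_k$.

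For $a\in S$, let $a_k=a$ when $S_k=S$. From there on, let $a_{k+1}\in S_{k+1}$ be at distance at most $2^{k+1}$ from $a_k$. The points $a_k$ and $a_{k+1}$ are equal or adjacent in $G_k$. Hence $D_{aa_k}$ is known with error at most $\sum_{j<k}2^j=2^k$. Moreover, $\sigma_{aa_k}\le2^{k+1}$.

Given $a\ne b$, choose $k$ with $3\cdot2^k\le\eta\sigma_{ab}<6\cdot2^k$. Then $\sigma_{a_kb_k}\le(6/\eta+4)2^k$, so $a_k$ and $b_k$ are equal or adjacent in $G_k$. Thus $D_{ab}$ is known with error at most $3\cdot2^k\le\eta\sigma_{ab}$. ∎

### 4.2 Bounding All the Differences

Lemma 4.1 is too costly to apply to all of $V$, because we want an entropy per variable that tends to zero. We apply it to a few landmarks, and obtain only upper bounds on the other differences.

**Lemma 4.2.** *Let $d\ge2$ be an integer and $p=1/d^2$. There is an interrogation whose final state $Z$ has entropy $O(N\log^2d/d)$, and there are bounded functions $\tau_{uv}$ of $Z$, such that for all $u\ne v$:*

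1. *$D_{uv}\le\tau_{uv}+p\,\sigma_{uv}/10$ almost surely;*
2. *$\Pr[\tau_{uv}>c]\le\Pr[D_{uv}>c]/p$ for all $c\in\mathbb R$.*

The landmarks in the proof form a density net in the sense of Chan, Dinitz and Gupta [5]. The rounds adapt the graph container algorithm of Kleitman and Winston [13].

*Proof.* A *pair* is an ordered pair $uv$ with $u\ne v$. Let $\kappa=2\log(ed^2)/d$, so that $2dH_2(p)\le\kappa$.

**Thresholds.** In each state, consider the least $c$ such that $\Pr[D_{uv}>c\mid\text{state}]\le p$. Let $\tau_{uv}$ be the largest value that this number has taken so far, the current state included. Then $\tau_{uv}$ is bounded and never decreases, and in every state
$$\Pr[D_{uv}>\tau_{uv}\mid\text{state}]\le p.\tag{2}$$
The final $\tau_{uv}$ exceeds $c$ only if the martingale $\Pr[D_{uv}>c\mid\text{state}]$ exceeds $p$ at some time. Doob's maximal inequality therefore gives property 2, whichever questions we ask. It remains to obtain property 1.

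To *settle* a pair $uv$, we ask whether $D_{uv}\le\tau_{uv}$, and repeat with the updated threshold until the answer is yes. Property 1 then holds for this pair from that time on. By (2), the expected cost is at most $H_2(p)/(1-p)\le\kappa/d$. If $N\le d$, we settle all the pairs and stop. We now assume $N>d$.

**Near pairs and landmarks.** Let $r_u>0$ be the least radius such that the closed ball around $u$ has more than $d$ points. A pair $uv$ is *near* if $\sigma_{uv}<\max\{r_u;r_v\}$, and *far* otherwise. There are at most $2Nd$ near pairs. We settle them all, at expected cost at most $2N\kappa$.

We scan the points $u$ by non-decreasing $r_u$. We make $u$ a *landmark* if its ball of radius $r_u$ is disjoint from the balls of the previous landmarks. There are at most $N/d$ landmarks, and each $u$ has a landmark $\ell(u)$ at distance at most $2r_u$. Writing $R_u=X_u-X_{\ell(u)}$, we have
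$$D_{uv}=R_u-R_v+D_{\ell(u)\ell(v)}.$$

We apply Lemma 4.1 to the landmarks with $\eta=p/200$, at expected cost $O(N\log^2d/d)$. For a far pair, $\sigma_{\ell(u)\ell(v)}\le5\sigma_{uv}$. We therefore learn a number $\lambda_{uv}$ such that
$$\lambda_{uv}\le D_{\ell(u)\ell(v)}\le\lambda_{uv}+p\,\sigma_{uv}/20.\tag{3}$$

Next, for each $u$, we ask for the integer nearest to $R_u/(4dr_u)$. Its absolute value is at most $|R_u|/(2dr_u)$, whose expectation is at most $1/d$. By (1), these questions have total expected cost $O(N\log d/d)$. They confine each $R_u$ to a known interval of length $4dr_u$.

**Sides and excess.** Each $u$ has two *sides* $u^+$ and $u^-$. They have values $Y_{u^+}=R_u$ and $Y_{u^-}=-R_u$, and radius $r_{u^\pm}=r_u$. For each side $i$, we maintain a bound $b_i$, determined by the state, such that
$$b_i-4dr_i\le Y_i\le b_i.\tag{4}$$
The initial bounds come from the intervals above, and bounds only decrease.

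The *ends* of a far pair $uv$ are $u^+$ and $v^-$. Its *excess* is
$$\xi_{uv}=b_{u^+}+b_{v^-}+\lambda_{uv}-\tau_{uv},$$
which never increases. A far pair is *open* if it is not settled and $\xi_{uv}>p\,\sigma_{uv}/20$. By (3) and (4), property 1 holds for all pairs once no pair is open.

**Phases.** A phase has a parameter $h>0$, and starts with all the open pairs having excess at most $3h$. An open pair is *heavy* if its excess is greater than $2h$. The phase ends when no pair is heavy, and the next phase has parameter $2h/3$. We start with a large enough $h$, and stop when no pair is open. This takes finitely many phases.

Fix a phase. A side $i$ is *high* if $Y_i>b_i-h$, for the value of $b_i$ at the start of the phase. When a round described below reveals that $i$ is not high, we decrease $b_i$ by $h$. From then on, $i$ is an end of no heavy pair. Consequently, the ends of a heavy pair $uv$ still have the bounds they had at the start of the phase. If both ends are high, then
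$$D_{uv}>b_{u^+}+b_{v^-}-2h+\lambda_{uv}>\tau_{uv}.$$
By (2), every heavy pair thus satisfies
$$\Pr[\text{both ends are high}\mid\text{state}]\le p.\tag{5}$$

During the phase we *mark* sides. The invariant is that a marked side is known to be high, or is an end of no heavy pair. At the start of the phase, the marked sides are those with $4dr_i<h$, which are high by (4). By (5) and the invariant, every heavy pair has an unmarked end.

While there is a heavy pair, we take an unmarked end $i$ of it and perform one *round*:

- **(a)** If $i$ is an end of fewer than $d$ heavy pairs, we settle them and mark $i$.
- **(b)** Otherwise, we choose $d$ of these pairs. Their other ends $j_1,\dots,j_d$ are distinct. We ask one question made of $d+1$ bits: whether $i$ is high and, for each $k$, whether $i$ and $j_k$ are both high. If $i$ is not high, we decrease $b_i$ and mark $i$. If $i$ is high, we have learned which $j_k$ are high. We decrease the bounds of the others, and mark $i,j_1,\dots,j_d$.

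Both cases preserve the invariant and mark at least one new side. Hence the phase ends.

**Cost of a round.** We claim that, given the state at its start, the expected cost of a round is at most $\kappa$ times the expected number of sides that it newly marks. This is clear in case (a).

In case (b), let $\pi$ be the conditional probability that $i$ is high. By (5), the cost is at most
$$H_2(\pi)+dH_2(p)\le\max\{1/d\,;\pi\}\log(ed)+\kappa/2\le\kappa\max\{1;\pi d\}.$$
If no $j_k$ was marked, the round marks $1+\pi d$ new sides on average. If some $j_k$ was marked, then it was known to be high, so $\pi\le p$ by (5). The maximum is then $1$, and the round marks $i$. This proves the claim.

**Total cost.** A side $i$ newly marked by a round was not marked at the start of the phase, so $h\le4dr_i$. At the start of the round, it was an end of an open far pair $uv$, so
$$3h\ge\xi_{uv}>p\,\sigma_{uv}/20\ge r_i/(20d^2).$$
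Thus $h$ lies in a range of ratio $240d^3$ that depends only on $i$. The parameter is in this range during $O(\log d)$ phases. All the rounds together therefore make $O(N\log d)$ marks, and their expected cost is $O(\kappa N\log d)=O(N\log^2d/d)$. ∎

### 4.3 Combining Constraints

Each value of $Z$ gives a system of constraints that holds with probability at least that of this value. The systems differ, and each may contain some poor bounds. Log-concavity allows us to average them.

**Theorem 4.3.** *Let $K\subseteq\mathbb R^n$ be a convex body, $A$ a DBM and $d\ge2$ an integer. Suppose that each constraint of $A$ is violated on at most a fraction $1/(4d^2)$ of the volume of $K$. Then*
$$\operatorname{vol}(K\cap\gamma(A))\ge\exp\Big(-C_1\,\frac{n\log^2d}{d}\Big)\operatorname{vol}K.$$

*Proof.* After translating $K$ and $\gamma(A)$, we may assume that the centroid of $K$ is the origin. Let $\rho$ be uniform in $K$, and let $X_u=\rho(u)$ for $u\in\mathbb V_\pm$. For $u\ne v$, the linear form $D_{uv}$ is non-zero, and $\sigma_{uv}>0$ is its standard deviation. We apply Lemma 4.2, and set $U_{uv}(Z)=\tau_{uv}+p\,\sigma_{uv}/10$.

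The function $F(c)=\log\Pr[\forall u\ne v,\ D_{uv}\le c_{uv}]$ is concave by (F1). By property 1, $F(U(z))\ge\log\Pr[Z=z]$ for every value $z$. Jensen's inequality gives
$$F(\mathbb E\,U)\ge\mathbb E\,F(U)\ge-H(Z).$$
It is thus enough to prove that $\mathbb E\,U_{uv}\le A_{uv}$ for all $u\ne v$.

Fix a pair, and let $T(c)=\Pr[D_{uv}>c]$. This function is non-increasing, log-concave by (F1), and $(1/\sigma_{uv})$-Lipschitz by (F2). Given $y\ge0$, choose $c$ with $T(c)=pe^{-y}$. By property 2,
$$\Pr[T(\tau_{uv})<pe^{-y}]\le\Pr[\tau_{uv}>c]\le e^{-y}.$$
Integrating over $y$ gives $\mathbb E\log T(\tau_{uv})\ge\log p-1$. By Jensen's inequality again, $T(\mathbb E\,\tau_{uv})\ge p/e$. Hence
$$T(\mathbb E\,U_{uv})\ge\frac pe-\frac p{10}>\frac p4\ge T(A_{uv}),$$
and so $\mathbb E\,U_{uv}<A_{uv}$. ∎

### 4.4 Selecting Constraints

We charge a fixed price for each entry, and take the sub-DBM with the best balance between price and volume. Theorem 4.3 will bound its loss. To bound its size, we first show that few facets of a polytope can matter individually.

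**Lemma 4.4.** *Let $Q\subseteq\mathbb R^n$ be a convex body defined by finitely many irredundant linear inequalities. Let $Q_k$ be obtained by removing the $k$-th one. Then*
$$\sum_k\Big(1-\frac{\operatorname{vol}Q}{\operatorname{vol}Q_k}\Big)\le2n.$$

*Proof.* We scale $Q$ to volume $1$. Let $a_k$ be the area of the $k$-th facet, and $w_k$ the distance from the centroid to its hyperplane. Cutting $Q$ into pyramids gives $\sum_ka_kw_k=n$.

Let $f(t)$ be the area of the section of $Q_k$ parallel to this facet at signed distance $t$, positive on the side of $Q$. These sections are bounded, since the one at $t=0$ is. We have $f(0)=a_k$, and on $[0,+\infty)$ the function $f$ is a probability density with mean $w_k$.

By (F1), $f(t)f(-y)\le f(0)f(t-y)$ for $t,y\ge0$. We integrate over $y\in[0,L]$. With $m=\int_{-L}^0f$, this gives $f(t)\,m\le a_k(1+m)$. As $L\to\infty$, the ratio $m/(1+m)$ tends to $\beta_k=1-1/\operatorname{vol}Q_k>0$. So $f\le a_k/\beta_k$ on $[0,+\infty)$.

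A density on $[0,+\infty)$ bounded by $M$ has mean at least $1/(2M)$. Thus $\beta_k\le2a_kw_k$, and we sum over $k$. ∎

**Theorem 4.5.** *There is a constant $C\ge2$ with the following property. Let $A$ be a DBM such that $\gamma(A)$ is bounded and has a non-empty interior, and let $s\ge Cn$. Then $A$ has a sub-DBM $B$ with $|B|\le s$ and*
$$\operatorname{loss}(\gamma(A),\gamma(B))\le C\,\frac{n^2}s\log^4\frac sn.$$

*Proof.* For $d=2,4,8,\dots$, let $B_d$ be a sub-DBM of $A$ that minimizes
$$\operatorname{loss}(\gamma(A),\gamma(B))+\frac{|B|}{4d^2},$$
and let $L_d$ be its loss. This loss is finite, so $\gamma(B_d)$ is a convex body.

Suppose that a constraint of $A$ is violated on a fraction $y$ of $\gamma(B_d)$. Adding it does not improve the objective, so $y\le-\log(1-y)\le1/(4d^2)$. Theorem 4.3, applied to $K=\gamma(B_d)$, gives
$$L_d\le C_1\,\frac{n\log^2d}d.\tag{6}$$

Removing an entry of $B_2$ does not improve the objective either, so it multiplies the volume by at least $e^{1/16}$. In particular, the entries of $B_2$ are irredundant. Lemma 4.4 gives $|B_2|\le2n/(1-e^{-1/16})\le34n$.

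Comparing $B_{2d}$ with $B_d$ in the objective that $B_{2d}$ minimizes, we get
$$|B_{2d}|\le|B_d|+16d^2L_d\le|B_d|+16\,C_1\,nd\log^2d.$$
By summation, $|B_d|\le C_2\,nd\log^2d$ for a constant $C_2\ge3$.

For $C$ large enough, there is a largest power of two $d\ge2$ such that $C_2\,nd\log^2d\le s$. It satisfies $d\le s/n$ and $1/d<2C_2(n/s)\log^2(2d)$. By (6), $B=B_d$ has the required loss. ∎

A partial order on $n$ elements defines the octagon of the points of $[0,1]^n$ that respect it. Its volume is the number of linear extensions divided by $n!$. We apply Theorem 4.5 to this octagon, and restore any dropped interval bounds.

**Corollary 4.6.** *Let $s\ge Cn$. Every partial order on $n$ elements has at most $s$ comparabilities that generate an order with at most $\exp\big(C\frac{n^2}s\log^4\frac sn\big)$ times as many linear extensions.*

Theorem 4.5 does not extend to all linear abstract domains, as a classical Gaussian estimate shows (see, e.g., [9]).

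**Example 4.7.** The set $\{\sum_i|x_i|\le1\}$ belongs to the Octahedron domain [6]. It has volume $2^n/n!$ and contains the ball of radius $n^{-1/2}$. Let $Q$ contain it and be defined by $s$ inequalities.

A centered Gaussian vector with independent coordinates of variance $1/(2n\log2s)$ violates each inequality with probability at most $1/(2s)$. It thus lies in $Q$ with probability at least $1/2$. Bounding its density gives $\operatorname{vol}Q\ge\frac12(\pi/(n\log2s))^{n/2}$. The loss is therefore at least $\frac n2\log\frac n{\log2s}-O(n)$, which is superlinear for every polynomial $s$.

## 5 Conclusion

For bounded real octagons with non-empty interior, the worst-case loss with $s\ge Cn$ constraints is $n^2/s$, up to a factor $O(\log^4(s/n))$ and an additive constant. Joins of boxes already force this loss, even when general linear inequalities are allowed. Sparsification within weakly closed DBMs, as suggested in [12], is more limited. On a chain it gains at most $O(n)$ over packing, and below $n(n-1)$ entries its loss is unbounded.

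These results concern one abstract value. A later `assume` may select exactly the environments that were added, so a small loss does not bound the number of false alarms of an analysis.

We do not know whether the logarithmic factor is necessary, nor whether Theorem 4.5 has an analog for the number of integer environments. To be used in an analyzer, it would also need a fast selection algorithm. Finally, it would be useful to find an invariant weaker than weak closedness that allows a loss close to $n^2/s$ and still supports cheap comparison and forgetting.
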